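# The Storage Cost, in Bits, of Byzantine-Resilient Matrix-Vector Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many *bits* $m$ workers must store so that a master can compute exact matrix-vector products over the integers, with sublinear download, despite $s$ stragglers and $t$ Byzantine workers. When storage is counted in real numbers, or the product is taken over a large finite field, MDS codes attain the cut-set bound. We show that for integer data this bound is unattainable outside trivial cases, and we determine the optimal redundancy to first order.

For records drawn from a finite set spanning $r$ dimensions, the optimal redundancy is $(1+o(1))\frac r2\,\delta\log\frac1\delta$ bits per record as $\delta\to0$. Here $\delta=\frac{s+2t}{m}$ for one-round schemes and $\delta=\frac{s+t}{m}$ for interactive schemes. The cut-set bound is only $\Theta(\delta)$. For sufficiently sparse matrices, tolerating a single straggler requires more than $3/2$ times the compressed size of the data, whatever the number of workers. The same holds for exact mini-batch gradients of logistic regression.

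The lower bounds allow arbitrary encoders, worker computations and decoders, with no linearity or smoothness assumption. They all follow from one inequality relating storage to the additive energy of the class of datasets.

## 1 Introduction

Encoding the data is a standard way to protect distributed optimization from slow or malicious machines. Data, Song and Diggavi [DSD19] reduce gradient descent and coordinate descent for generalized linear models to matrix-vector (MV) multiplication, which they protect with a code over the reals. Each of their encoded matrices is $\frac{m}{m-2t}$ times as large as the original. This matches the cut-set bound, since any $m-2t$ workers must determine the data.

That comparison counts real numbers. Actual data has finite precision, and may be binary or very sparse, as in the graph applications of [DSD19, Section 6.3]. A linear combination of many such entries takes more bits than an entry does. A finite-field code applied to the compressed data avoids this growth, but its workers no longer know how to contribute to an integer sum.

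This raises a basic question. Can some encoding, possibly nonlinear, store data as efficiently as an MDS code while still letting the workers compute on it? If not, what does the ability to compute cost?

### 1.1 Our Contributions

**(i)** We determine the optimal redundancy, including its leading constant, for every finite set of integer records and a small fraction of faults (Theorem 1). It exceeds the cut-set redundancy by an unbounded factor. The formula also shows that interaction asymptotically halves the cost of a Byzantine worker.

**(ii)** For $b$-bit matrices, we show that one-round schemes never attain the cut-set bound, except when each worker must store everything (Theorem 2).

**(iii)** For sparse matrices, we show that one fault already forces a constant-factor overhead (Theorem 3).

All three lower bounds come from Theorem 4. Its proof converts a fault-tolerant scheme into a two-party problem in which neither party knows much about the data, although together they can correlate with every additive character of it.

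### 1.2 Paper Organization

Section 2 gives the model and the results, and Section 3 discusses related work. Section 4 proves the lower bounds. Section 5 constructs the matching schemes. Section 6 gives extensions, including mini-batch gradients.

### 1.3 Notation

Logarithms are to base 2 unless written $\ln$. We write $[n]=\{1,\dots,n\}$ and use $\mathsf I(\cdot\,;\cdot)$ for mutual information. A complex-valued function is *bounded* if its modulus is at most 1 everywhere.

## 2 Problem Setting and Our Results

### 2.1 Matrix-Vector Multiplication

The data is a matrix $A$ from a known class $\mathcal X\subseteq\{0,\dots,M-1\}^{r\times N}$. We call its columns *records*, and call $H=\log|\mathcal X|\ge2$ its *compressed size*. Worker $i\in[m]$ stores $\sigma$ bits, which may be any function of $A$.

The master receives a query $v\in\{0,1\}^N$ and must output $Av$, computed over the integers. It runs a deterministic protocol in which it may send anything, but downloads at most $c$ bits in total. A scheme is *one-round* if each worker sends one fixed-length message that depends only on $v$ and its stored bits. An *interactive* scheme may use any number of rounds. Computation is unrestricted.

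We are interested in $N\to\infty$ with $m$ and $M$ fixed and $c=o(N)$. Some limit on $c$ is necessary, since otherwise the master could download the data. In the second round of the gradient computation in [DSD19], $A$ is the transposed data matrix, $N$ is the number of samples, and $r$ is the dimension.

### 2.2 Adversary Model

During each query, up to $s$ workers are stragglers, which visibly fail to answer. Up to $t$ others are Byzantine: they know the data and may answer arbitrarily. These sets may change between queries. We assume $1\le s+2t<m$ and define

$$
\ell=\begin{cases}s+2t&\text{for one-round schemes,}\\ s+t&\text{for interactive schemes,}\end{cases}
\qquad k=m-\ell,\qquad \delta=\frac{\ell}{m}.
$$

### 2.3 Our Results

**A simple approach.** To tolerate one straggler, split the entries into $m-1$ blocks and also store the integer sum of the blocks. For typical $b$-bit data, an entry of this sum takes $b+\frac12\log m+O(1)$ bits, whereas the cut-set bound allows $b$. Our first theorem says that no encoding avoids this growth.

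For $\Omega\subseteq\{0,\dots,M-1\}^r$, let $R^*$ be the infimum of
$$\liminf_{N\to\infty}\Big(\frac{m\sigma}{N}-\log|\Omega|\Big)$$
over sequences of schemes for $\mathcal X=\Omega^N$ with $c=o(N)$.

**Theorem 1 (Optimal Redundancy).** *Suppose that $\Omega$ affinely spans $\mathbb R^r$. There is a constant $C=C(\Omega)$ such that, in both the one-round and the interactive model, whenever $\delta\le1/16$,*
$$
\frac{r\delta}{2}\Big(\log\tfrac1\delta-\log\log\tfrac1\delta-C\Big)\ \le\ R^*\ \le\ \frac{r\delta}{2}\Big(\log\tfrac1\delta+\log\log\log\tfrac1\delta+C\Big).
$$

**Theorem 2 ($b$-Bit Matrices).** *Consider one-round schemes for $\mathcal X=\{0,\dots,2^b-1\}^{r\times N}$, where $r$ may depend on $N$. Write $\sigma=(b+\Delta)\,rN/k$, so that the cut-set bound reads $\Delta\ge0$. The following hold with an absolute constant $C$.*

- *If $k\ge2$ and $c=o(N)$, then $\liminf\Delta$ is at least a positive number depending only on $k$.*
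- *If $1/\delta\ge3$ is an integer and $c=o(N)$, then*
$$\liminf\Delta\ge\frac\delta2\Big(\log\tfrac1\delta-\log\log\tfrac1\delta-C\Big).$$
- *For every $\delta$, there are schemes with $c=O(r\log N)$ and*
$$\limsup\Delta\le\frac\delta2\Big(\log\tfrac1\delta+\log\log\big(2+b+\log\tfrac1\delta\big)+C\Big).$$

**Theorem 3 (Sparse Matrices).** *Let $\mathcal X$ consist of the binary $r\times N$ matrices with $\lfloor prN\rfloor$ ones. In either model, every sequence of schemes with $c=o(N)$ satisfies*
$$
\liminf_{N\to\infty}\frac{m\sigma}{H}\ \ge\ \frac mk\Big(\frac32-\frac1{2k}\Big)-\gamma_m(p),
$$
*where $\gamma_m(p)\to0$ as $p\to0$. In particular, the right side exceeds $3/2$ for all sufficiently small $p$.*

**Remark 1 (Comparison with the cut-set bound and replication).** For one straggler, the cut-set bound permits storage $\frac m{m-1}H$, while replication uses about $2H$. Theorem 3 shows that for very sparse matrices, replication is within a factor $4/3$ of the best possible code.

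**Remark 2 (Interaction).** Any $m-s-2t$ workers must determine the data, with or without interaction. So the cut-set bound does not distinguish the two models. Theorem 1 separates them, by an asymptotic factor of 2 when $s=0$.

### 2.4 Our Approach to the Lower Bounds

For an integer $K\ge2$, define the *additive energy* and the *growth* of the class:
$$
\mathcal E_K(\mathcal X)=\#\Big\{(x_1,\dots,x_K,x_1',\dots,x_K')\in\mathcal X^{2K}:\sum_jx_j=\sum_jx_j'\Big\},
$$
$$
G_K(\mathcal X)=(2K-1)H-\log\mathcal E_K(\mathcal X).
$$
Thus $H+G_K$ is the collision entropy of a sum of $K$ independent uniform elements of $\mathcal X$.

**Theorem 4 (Storage Versus Additive Energy).** *Take any scheme for any class $\mathcal X$. Choose $g\ge3$ disjoint groups of workers such that any $g-1$ of the groups together contain at least $k$ workers and store at most $H+\varepsilon$ bits. Then for every $K\ge2$,*
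$$
G_K(\mathcal X)\ \le\ \Big(g+2K\,\frac{g-1}{g-2}\Big)\varepsilon+2^{g+1}K\,c\,r\lceil\log KM\rceil+O_{g,K}(\log H).
$$

**Remark 3 (Scope).** The lower bounds concern exact answers and deterministic protocols. The download term is negligible only when $N/c$ is exponentially large in $g$. The condition $c=o(N)$ suits products whose output is much shorter than the query, and does not cover square matrices. For sparse matrices, we leave a gap between Theorem 3 and the cost of replication.

## 3 Related Work

### 3.1 Coded Matrix-Vector Multiplication

Coding for MV multiplication was developed for stragglers in [LLP+18, DCG16] and for Byzantine workers in [DSD19, YLR+19]. The optimal recovery threshold over large finite fields is known [YMA18]. These works count field elements, and our results do not contradict them. Another line of work studies the numerical conditioning of real codes (see, e.g., [FC19]). The obstruction found here persists in exact arithmetic.

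### 3.2 Lower Bounds

Earlier bounds that go beyond cut-set arguments restrict the scheme. Gradient coding and Draco are optimal when workers hold uncoded samples [TLDK17, CWCP18]. The converse for Lagrange coding assumes linear encoders [YLR+19]. For sparse matrices, [DRLB23] bounds the number of blocks that a linear code must combine. As far as we know, ours are the first storage bounds for coded MV multiplication that exceed the cut-set bound and apply to all encodings.

### 3.3 Techniques

Our converse combines several known tools:

- the discrepancy method of communication complexity [CG88, BNS92];
- conditional resampling, as used for information inequalities [ZY98];
- passage to a nearly uniform subset [ANS+07];
- replacement of a function by a dual function, from additive combinatorics (see [PP19, Man21]);
- the trace method.

Our construction uses Odlyzko's subspace bound [Odl88], rows of varying weight as in LT codes [Lub02], and a derandomization in the style of [New91]. Disputes are settled by bisection, as in refereed delegation [CRR13] and interactive gradient coding [HMYB23].

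## 4 Our Lower Bounds

We prove Theorem 4 in Sections 4.1–4.4 and apply it in Section 4.5. Let $E_i(A)$ denote the contents of group $i$, and write $E_I=(E_i)_{i\in I}$. In Sections 4.1–4.4, implicit constants depend only on $g$ and $K$, and $x\lesssim y$ means $x\le H^{O(1)}y$.

Put $q=KM$ and $c'=c\,r\lceil\log q\rceil$. For $\theta\in\{0,\dots,q-1\}^{r\times N}$, define the character
$$\chi_\theta(A)=\exp\big(2\pi\sqrt{-1}\,\langle\theta,A\rangle/q\big).$$

### 4.1 Preparing the Scheme

For $V\subseteq[g]$, a *$V$-box* is a set of the form $\{A\in\mathcal X:E_i(A)\in B_i\text{ for all }i\in V\}$.

**Claim 1.** *Let $|V|=g-1$. Then $E_V$ determines $A$. For each $\theta$, the class $\mathcal X$ can be partitioned into at most $2^{c'}$ $V$-boxes, on each of which $\chi_\theta$ is constant.*

*Proof.* Fix a query $v$ and a set $T$ of $k$ workers in the groups of $V$.

For a one-round scheme, partition $\mathcal X$ according to the messages of $T$. Suppose $A$ and $A'$ lie in the same part. Split the other workers into $s$ stragglers, $t$ workers answering according to $A$, and $t$ answering according to $A'$. This is a legal execution for both datasets, so $Av=A'v$.

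For an interactive scheme, let $s$ of the other workers straggle and let the remaining $t$ send zeros. Partition $\mathcal X$ according to the transcript, which determines $Av$. A given transcript occurs exactly when each worker of $T$ is individually consistent with it.

In both cases we obtain at most $2^c$ boxes on which $Av$ is constant. Varying $v$ shows that $E_V$ determines $A$. Finally, expand each row of $\theta$ in binary. This expresses $\langle\theta,A\rangle$ through the answers to $r\lceil\log q\rceil$ queries, and we intersect their partitions. ∎

**Claim 2.** *There is $\mathcal X'\subseteq\mathcal X$ with $|\mathcal X|\lesssim|\mathcal X'|$ such that the following holds. If $A$ is uniform on $\mathcal X'$ and $h(I)$ is the entropy of $E_I(A)$, then for every $I\subseteq[g]$, each possible value of $E_I(A)$ has probability $2^{-h(I)\pm O(\log H)}$.*

*Proof.* Classify the points of $\mathcal X$ by the sizes of their $E_I$-fibers, for all $I$, rounded down to powers of two. There are at most $\Lambda=(H+1)^{2^g}$ classes. Keep a largest class, and let $n_I$ be its rounded sizes. It meets at most $|\mathcal X|/n_I$ fibers of $E_I$.

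Repeatedly delete any $E_I$-fiber that has fewer than $n_I/(2^{g+1}\Lambda)$ remaining points. This deletes at most $|\mathcal X|/(2\Lambda)$ points in total. Afterwards, the nonempty fibers of each $E_I$ differ in size by a factor of at most $2^{g+2}\Lambda$. ∎

From now on, $A$ is uniform on $\mathcal X'$. By Claim 1, $h(V)=H-O(\log H)$ whenever $|V|=g-1$.

**Claim 3.** *There are a set $U\subseteq[g]$ of size $g-1$ and partitions $[g]\setminus\{i\}=I_i\sqcup J_i$, for $i\in U$, such that*
$$
\alpha=\sum_{i\in U}\mathsf I(E_i;E_{I_i})\quad\text{and}\quad\beta=\sum_{i\in U}\mathsf I(E_i;E_{J_i})
$$
*satisfy $\alpha+\beta\le2\frac{g-1}{g-2}\,\varepsilon+O(\log H)$.*

*Proof.* For any ordering $i_1,\dots,i_{g-1}$ of a set $V$ of $g-1$ groups,
$$
\sum_{j=2}^{g-1}\mathsf I(E_{i_j};E_{i_1},\dots,E_{i_{j-1}})=\sum_{i\in V}h(\{i\})-h(V)\le\varepsilon+O(\log H).\tag{1}
$$
Place the groups on a cycle. For $i\in[g]$ and $u\in[g-2]$, let $I$ be the $u$ predecessors of $i$, and let $J$ be its $g-1-u$ successors. Put $d(i,u)=\mathsf I(E_i;E_I)+\mathsf I(E_i;E_J)$.

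The sum of all $d(i,u)$ equals the sum of the left sides of (1) over the $2g$ directed arcs consisting of $g-1$ groups. Hence
$$\sum_i\min_ud(i,u)\le\frac{2g\varepsilon}{g-2}+O(\log H).$$
Choose a minimizing $u$ for each $i$, and omit from $U$ the index whose minimum is largest. ∎

### 4.2 Designing the Two-Party Problem

Given $A$, draw datasets $A^i$, $i\in U$, independently. Each $A^i$ is uniform among the points of $\mathcal X'$ with $E_i(A^i)=E_i(A)$. The two parties receive
$$
Y=\big(E_{I_i}(A^i)\big)_{i\in U},\qquad Z=\big(E_{J_i}(A^i)\big)_{i\in U}.
$$
By Claim 1, $(Y,Z)$ determines every $A^i$. It therefore determines $E_U(A)$, and hence $A$. Write $A=\xi(Y,Z)$.

Let $\mu$ be the law of $(Y,Z)$. Let $\nu_Y$ be the product, over $i\in U$, of the laws of $E_{I_i}(A)$, and define $\nu_Z$ likewise. We will establish three properties.

**C.1** For all $y,z$, we have $\mu(y,z)\lesssim2^{g\varepsilon}\nu_Y(y)\nu_Z(z)$.

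**C.2** For all $x,y,z$,
$$\Pr[A=x,Y=y]\lesssim2^{\alpha-H}\nu_Y(y),\qquad\Pr[A=x,Z=z]\lesssim2^{\beta-H}\nu_Z(z).$$

**C.3** For every $\theta$, there are bounded functions $\phi,\psi$ with
$$\big|\mathbb E[\chi_\theta(A)\phi(Y)\psi(Z)]\big|\ge2^{-2^gc'}.$$

**Claim 4.** *C.1 and C.2 hold.*

*Proof.* A pair $(y,z)$ of positive probability specifies $A$ and all the $A^i$. By Claim 2,
$$\mu(y,z)\lesssim2^{-H}\prod_{i\in U}2^{h(\{i\})-H}.$$
Therefore, up to an additive $O(\log H)$, the logarithm of $\mu(y,z)/(\nu_Y(y)\nu_Z(z))$ is at most
$$
\Big(\sum_{i\in U}h(\{i\})-H\Big)+\sum_{i\in U}\big(h(I_i)+h(J_i)-H\big).
$$
Each of these $g$ terms is at most $\varepsilon$, which proves C.1.

For C.2, whenever the probability is positive, Claim 2 gives
$$
\Pr[A=x,Y=y]\lesssim2^{-H}\prod_{i\in U}2^{h(\{i\})-h(I_i\cup\{i\})}=2^{\alpha-H}\prod_{i\in U}2^{-h(I_i)}.
$$
The last product is $\lesssim\nu_Y(y)$. The argument for $Z$ is identical. ∎

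### 4.3 Simulating the Workers

Neither party holds $E_i(A)$, and the messages of group $i$ need not be cheaply computable by the other groups. We get around this by replacing each group's contribution with a conditional expectation that the others can simulate.

**Claim 5.** *C.3 holds.*

*Proof.* Write $\chi=\chi_\theta$. Take the most probable $U$-box from Claim 1. Its indicator is a product of bounded functions $f_i(E_i)$, and
$$
\Big|\mathbb E\Big[\chi(A)\prod_{i\in U}f_i(E_i)\Big]\Big|\ge2^{-c'}.\tag{2}
$$
Process the indices $i\in U$ one at a time. Using the current functions $f_j$, define
$$
F_i(A)=\overline{\chi(A)\prod_{j\in U\setminus\{i\}}f_j(E_j(A))},\qquad f_i'=\mathbb E[F_i(A)\mid E_i],
$$
and replace $f_i$ by the bounded function $f_i'$.

Before the replacement, the left side of (2) equals $|\mathbb E[f_i\overline{f_i'}]|$. Afterwards it equals $\mathbb E|f_i'|^2$, which by Cauchy–Schwarz is at least the square of the previous value. So after all $g-1$ replacements it is at least $2^{-2^{g-1}c'}$.

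The $A^i$ are conditionally independent given $A$, and $\mathbb E[F_i(A^i)\mid A]=f_i'(E_i(A))$. Consequently,
$$
\Big|\mathbb E\Big[\chi(A)\prod_{i\in U}F_i(A^i)\Big]\Big|\ge2^{-2^{g-1}c'}.\tag{3}
$$

Now use the fact that the scheme survives the loss of group $i$. Expand the factor $\overline\chi$ in $F_i$ using the $([g]\setminus\{i\})$-boxes of Claim 1. This writes $F_i$ as a sum of at most $2^{c'}$ terms, each a bounded function of $E_{I_i}$ times a bounded function of $E_{J_i}$.

Thus $\prod_iF_i(A^i)$ is a sum of at most $2^{(g-1)c'}$ terms $\phi(Y)\psi(Z)$ with $\phi,\psi$ bounded. Since $2^{g-1}+g-1\le2^g$, inequality (3) shows that one of these terms satisfies C.3. ∎

### 4.4 Counting Closed Walks

*Proof of Theorem 4.* Define a matrix $W_\theta$ by
$$
W_\theta(y,z)=\frac{\mu(y,z)\,\chi_\theta(\xi(y,z))}{\sqrt{\nu_Y(y)\nu_Z(z)}},
$$
with value zero outside the support of $\mu$. For bounded $\phi,\psi$, the vectors $\phi\sqrt{\nu_Y}$ and $\psi\sqrt{\nu_Z}$ have Euclidean norm at most 1. So C.3 gives $\|W_\theta\|\ge2^{-2^gc'}$, and hence
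$$
\operatorname{tr}\big[(W_\theta W_\theta^*)^K\big]\ge2^{-2^{g+1}Kc'}.\tag{4}
$$

Expand the trace over closed walks $y_1,z_1,\dots,y_K,z_K,y_{K+1}=y_1$. Label the steps by $x_j=\xi(y_j,z_j)$ and $x_j'=\xi(y_{j+1},z_j)$. A walk contributes $\chi_\theta(\sum_jx_j-\sum_jx_j')$ times the nonnegative weight
$$
\prod_{j=1}^K\frac{\mu(y_j,z_j)}{\nu_Y(y_j)}\cdot\frac{\mu(y_{j+1},z_j)}{\nu_Z(z_j)}.\tag{5}
$$
Every entry of $\sum_jx_j-\sum_jx_j'$ has absolute value less than $q$. Averaging (4) over $\theta$ therefore retains exactly the walks with $\sum_jx_j=\sum_jx_j'$. These walks have at most $\mathcal E_K(\mathcal X)$ different label sequences.

Fix one such sequence. By C.1, the last factor of (5) is $\lesssim2^{g\varepsilon}\nu_Y(y_1)$. After applying this bound, drop the constraint on the last label and sum over $z_K,y_K,\dots,z_1,y_1$, in that order. By C.2:

- each sum over $z_j$, subject to $\xi(y_j,z_j)=x_j$, contributes $\lesssim2^{\alpha-H}$;
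- each sum over $y_j$ with $j\ge2$, subject to $\xi(y_j,z_{j-1})=x_{j-1}'$, contributes $\lesssim2^{\beta-H}$.

The final sum of $\nu_Y(y_1)$ is at most 1. We conclude that
$$
2^{-2^{g+1}Kc'}\lesssim\mathcal E_K(\mathcal X)\,2^{g\varepsilon+K(\alpha+\beta)-(2K-1)H}.
$$
Take logarithms and apply Claim 3. ∎

### 4.5 Evaluating the Bound

For fixed $g,K,M$ and $c=o(N)$, the last two terms in Theorem 4 are $o(rN)$. The coefficient of $\varepsilon$ is at most $g+4K$.

**Lower bound in Theorem 1.** Let $\varphi(\theta)=\mathbb E\exp(2\pi\sqrt{-1}\langle\theta,\omega\rangle)$, with $\omega$ uniform on $\Omega$. Two independent $K$-fold sums of uniform records coincide with probability
$$\kappa=\int_{[0,1]^r}|\varphi|^{2K},$$
and $G_K(\Omega^N)=N\log\frac1{\kappa|\Omega|}$.

Choose affinely independent $\omega_0,\dots,\omega_r\in\Omega$. Then
$$
|\varphi(\theta)|^2\le1-\frac2{|\Omega|^2}\sum_{a=1}^r\big(1-\cos2\pi\langle\theta,\omega_a-\omega_0\rangle\big).
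$$
The map $\theta\mapsto(\langle\theta,\omega_a-\omega_0\rangle)_a$ is given by a nonsingular integer matrix, so it preserves uniform measure on the torus. Hence
$$
\kappa\le\Big(\int_0^1e^{-2K(1-\cos2\pi u)/|\Omega|^2}\,du\Big)^r=O_\Omega(K^{-r/2}).
$$
Partition the workers into $g=\lceil1/\delta\rceil$ groups of size at most $\ell$, and take $\varepsilon=m\sigma-H$. Theorem 4 gives
$$R^*\ge\frac{\frac r2\log K-O_\Omega(1)}{g+4K}.$$
Setting $K=\lceil g/\log g\rceil$ yields the stated bound. ∎

**Lower bounds in Theorem 2.** Mattner and Roos [MR08] proved that for $n\ge3$ and $M\ge2$, every atom of the sum of $n$ independent uniform variables on $\{0,\dots,M-1\}$ has probability less than $\sqrt{6/(\pi(M^2-1)n)}$.

Take $n=2K$ and $M=2^b$, and use the symmetry $x\mapsto M-1-x$. Since $M^2-1\ge\frac34M^2$, we get $G_K\ge\frac{rN}2\log\frac{\pi K}4$.

If any $g-1$ groups contain exactly $k$ workers, then $\varepsilon=\Delta rN$, and so
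$$
\liminf\Delta\ge\frac{\log(\pi K/4)}{2(g+4K)}.
$$
For the first assertion, use $g=k+1$ single workers and $K=2$. For the second, use $g=1/\delta$ groups of size $\ell$ and $K=\lceil g/\log g\rceil$. ∎

**Proof of Theorem 3.** The case $k=1$ is the cut-set bound, so assume $k\ge2$. Put $n=rN$ and $w=\lfloor pn\rfloor$.

In a tuple counted by $\mathcal E_K$, the two sides have equally many ones at every position, and each side has $Kw$ ones in total. Thus, for every $z>0$,
$$
\mathcal E_K\le z^{-Kw}\Big(\sum_j\tbinom Kj^2z^j\Big)^n\le z^{-Kw}e^{K^2zn}.
$$
Taking $z=w/(Kn)$ gives $\mathcal E_K\le(eKn/w)^{Kw}$. Since $H\ge w\log(n/w)$,
$$
\frac{G_K}{H}\ge K-1-\frac{K\log(eK)}{\log(1/p)}.
$$
Apply Theorem 4 to $g=k+1$ single workers, with $\varepsilon=k\sigma-H$:
$$
\liminf\frac{k\sigma}{H}\ge1+\frac{K-1-K\log(eK)/\log(1/p)}{k+1+2Kk/(k-1)}.
$$
As $p\to0$ and then $K\to\infty$, the right side tends to $\frac32-\frac1{2k}$. Finally, $m\ge k+1$, and $\frac{k+1}k\big(\frac32-\frac1{2k}\big)>\frac32$ for all $k\ge1$. ∎

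## 5 Our Coding Schemes

Let $\mathcal X=\Omega^N$ and $M\ge2$. By padding, assume that $m$ divides $N$. Fix a prime $P$ with $NM<P\le2NM$.

Worker $i$ will store $AS_i^{\mathsf T}$, where $S_i$ has $N$ columns and entries in $\{-1,0,1\}$. We need the rows of any $k$ workers to span $\mathbb F_P^N$. To keep the stored integers small, most rows must have low weight. In this section, asymptotics are for $N\to\infty$ with $m,M$ fixed, uniformly in $r$.

### 5.1 Designing the Encoding Matrices

Set
$$
\eta=\frac1{2+\log M+\log(1/\delta)},\qquad\lambda=2\ln\frac1\eta,\qquad L=\Big\lceil\frac{\delta N}{k(1-\eta)}\Big\rceil,\qquad p_j=\frac{\lambda}{kj+\sqrt N}.
$$
Divide the $N$ unit rows equally among the workers. For each *level* $j\in[L]$, also give each worker one random row. Its entries are $0$ with probability $1-p_j$ and $\pm1$ with probability $p_j/2$ each. All choices are independent.

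**Claim 6.** *With probability $1-o(1)$, the rows of every set of $k$ workers span a subspace of codimension $O(N^{2/3})$.*

*Proof.* In a subspace of codimension $D$, some $D$ coordinates are determined by the others. For large $N$, each entry of a level-$j$ row takes any given value with probability at most $1-p_j$. So the row lies in the subspace with probability at most $(1-p_j)^D$.

Fix $k$ workers. Their unit rows leave codimension $\delta N$. Reveal their $kL$ random rows in decreasing order of level, and let $D$ denote the current codimension. Call a step at level $j$ *active* if $D\ge(kj+\sqrt N)/2$, and *bad* if it is active but does not reduce $D$.

Given the past, a step is bad with probability at most $e^{-\lambda/2}=\eta$. By Azuma's inequality and a union bound, with probability $1-o(1)$ the last $u$ steps contain at most $\eta u+N^{2/3}$ bad ones, simultaneously for all $u$.

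If every step is active, the final codimension is at most
$$\delta N-(1-\eta)kL+N^{2/3}\le N^{2/3}.$$
Otherwise, suppose the last inactive step has level $j$ and is followed by $u$ steps. Then $kj\le u+k$, so the final codimension is at most
$$\tfrac12\big(u+k+\sqrt N\big)-(1-\eta)u+N^{2/3}\le O(N^{2/3}),$$
because $\eta\le\frac12$. A union bound over the sets of workers completes the proof. ∎

For each set of $k$ workers, choose $O(N^{2/3})$ unit rows that complete its span, and give these rows to every worker. The spanning condition now holds exactly, at an additional cost of $o(rN)$ bits.

### 5.2 Resource Requirement Analysis

**Storage.** A worker's own records take $\lceil\frac Nm\log|\Omega|\rceil$ bits.

Fix $A$, and let $y$ be one of the $r$ integers produced by a level-$j$ row. The random signs give $\mathbb Ey^2\le p_jNM^2$. Put $Q_j=\lceil M\sqrt{p_jN}\rceil$. Store the sign of $y$, the quotient $\lfloor|y|/Q_j\rfloor$ in unary, and the remainder in binary. This takes at most $\log Q_j+|y|/Q_j+3$ bits.

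The sum of $|y|/Q_j$ over one row has mean at most $r$ and variance at most $r^2$, and different rows are independent. By Chebyshev's inequality, with probability $1-o(1)$ every worker uses at most $r\sum_j(\log Q_j+4)+o(rN)$ bits for its random rows.

For large $N$ we have $p_jN\ge1$. Using $L!\ge(L/e)^L$ and $kL\ge\delta N$, we obtain
$$
\sum_{j=1}^L\log Q_j\le L\Big(\log M+\tfrac12\log\frac{e\lambda}\delta+1\Big).
$$
By the choice of $\eta$, the factor $(1-\eta)^{-1}$ in $L$ changes the parenthesis by only an absolute constant. Therefore
$$
\sigma\le\frac Nm\log|\Omega|+\frac{r\delta N}{k}\Big(\log M+\tfrac12\log\frac\lambda\delta+C_0\Big)+o(rN),\tag{6}
$$
with $C_0$ absolute.

For each fixed $A$, a random code satisfies both Claim 6 and (6) with probability at least $1/2$. Draw $\lfloor H\rfloor+1$ independent codes. By a union bound, with positive probability every $A\in\mathcal X$ has a suitable code in this list. Fix such a list. The encoder selects a suitable code and stores its index at every worker, using $o(rN)$ further bits. Thus (6) holds for *every* dataset.

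**Communication and decoding.** For each set $T$ of $k$ workers, fix a representation $v=\sum_{i\in T}S_i^{\mathsf T}u_{i,T}$ over $\mathbb F_P$. Worker $i$ sends $(AS_i^{\mathsf T})u_{i,T}\bmod P$ for every $T$ containing $i$. The messages for $T$ sum to $Av\bmod P$, which determines $Av$. The total download is $O(m2^mr\log P)$ bits.

Suppose $\ell=s+2t$. The master finds a dataset whose messages agree with those of all but at most $t$ responding workers. Its messages agree with the true ones at $k$ or more workers, so it gives the correct product.

Inequality (6) now gives the one-round upper bound in Theorem 1. For $|\Omega|=2^{br}$ and $M=2^b$, the identity $\frac1m+\frac\delta k=\frac1k$ gives the upper bound in Theorem 2. ∎

### 5.3 Using Interaction

It remains to prove the interactive upper bound in Theorem 1. Use the construction above with $\ell=s+t$.

In addition, protect the uncoded records with a systematic Reed–Solomon code of length $m$ and distance $s+2t+1$. Use a binary extension field whose symbols each hold $\lceil\log m\rceil$ records, and rotate the parity positions among the workers. The systematic symbols are already stored, so this adds only $O_\Omega(\delta N)+o(N)$ bits in total. The master can now recover any single record reliably by downloading one codeword.

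Each set $T$ of $k$ workers *claims* a value for any query, namely the sum of its messages. At least one such set consists of honest, responsive workers. The master starts with all these sets and discards any found to contain a straggler.

While two remaining sets disagree on $v$, the master splits the support of $v$ in half, writes $v=v'+v''$, and asks both sets about both halves. A set whose claims do not add up is discarded. Otherwise the two sets disagree on one of the halves, and the master recurses on it. Once a single record remains, the master recovers it and discards a set whose claim was false.

An honest, responsive set is never discarded. After at most $2^m$ disputes, all remaining sets therefore agree on $Av$. The download is $O(r\log^2N)$, which completes the proof of Theorem 1. ∎

## 6 Extensions

### 6.1 Mini-Batch Gradients

Suppose a query consists of a model $w$ and a batch $B\subseteq[N]$. The master must determine the exact gradient on $B$ with $o(N)$ download.

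**Least squares.** Let the samples be $(x,y)\in\{1,\dots,M\}^{d}\times\{1,\dots,M\}$, with $M\ge3$. The gradient is $\sum_{j\in B}(x_jx_j^{\mathsf T}w-y_jx_j)$. It is determined by the batch sum of the features
$$\big((x_ax_{a'})_{a\le a'},\ (yx_a)_a\big).$$
Conversely, $d+1$ gradient queries determine this sum.

The feature map is injective. Its coordinates and the constant function are linearly independent on the grid, since they are distinct monomials of individual degree at most 2. So Theorem 1 applies with $r=d(d+3)/2$. For fixed $d$ and $M$, the optimal redundancy is
$$(1+o(1))\,\frac{d(d+3)}4\,\delta\log\frac1\delta$$
bits per sample as $\delta\to0$.

**Logistic regression.** Take a single feature $x\in[M]$ and all labels equal to zero. The gradient of a sample is $x/(1+e^{-xw})$. These $M$ functions of $w$ are linearly independent, because in any nontrivial combination the largest $x$ present contributes a pole at $\pi\sqrt{-1}/x$ that no other term shares. Hence $M$ suitable gradient queries determine the histogram of the batch.

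We therefore obtain an MV scheme for $\Omega^N$, where $\Omega$ is the set of unit vectors of $\mathbb Z^M$. Two sums of $K$ unit vectors agree only if their terms are permutations of each other. So $\mathcal E_K\le(K!\,M^K)^N$, and
$$\frac{G_K}H\ge K-1-\frac{\log K!}{\log M}.$$
The proof of Theorem 3 applies with $M\to\infty$ in place of $p\to0$. At sufficiently high precision, tolerating one fault requires more than $3H/2$ stored bits, under any encoding.

### 6.2 Real Queries and Short Replies

For $b$-bit matrices with $r\to\infty$, we may apply Section 5 to $A^{\mathsf T}$. Worker $i$ then stores $S_iA$ and replies with $S_iAv$, together with the index of the code. Full column rank modulo $P$ implies full column rank over $\mathbb R$, so this works for every real query $v$. Each worker sends $O(r/k)$ numbers, as in [DSD19], while its storage obeys the upper bound of Theorem 2.
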